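# ATTAINMENT IN THE DUALITY RELATION FOR BEST APPROXIMATION BY ELEMENTS OF p-CAVERNS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $p\in\,]0,1[$. A subset $C$ of a vector space is *p-convex* if $pC+(1-p)C\subset C$. Following Ş. Cobzaş and I. Muntean [4], we call a subset $Y$ of a real normed space $X$ a *p-cavern* when $X\setminus Y$ is $p$-convex, bounded, and has interior points. Sets with bounded convex complement first arose in the study of Chebyshev sets (see [2]). For a $p$-cavern $Y$ we put

$$U=\operatorname{int}(X\setminus Y),\qquad d(x)=\inf\{\|x-y\|:y\in Y\},\qquad s(x^*)=\sup\{x^*(x'):x'\in X\setminus Y\},$$

and we denote by $S^*$ the unit sphere of $X^*$. The following theorem is due to C. Franchetti and I. Singer [7] when $X\setminus Y$ is open and convex, and to Cobzaş and Muntean in general.

THEOREM 1.1 ([4], Theorem 4.1 and Corollary 4.2). *If $Y$ is a $p$-cavern in a normed space $X$ and $x\in X\setminus Y$, then*

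$$d(x)=\inf\{s(x^*)-x^*(x):x^*\in S^*\}.\tag{1}$$

*If $x$ has a projection (a nearest point) in $Y$, then this infimum is attained.*

A functional at which the infimum in (1) is attained will be called *extremal* for $x$. Denote by $A(Y)$ the set of points of $U$ which have an extremal functional. We leave aside the boundary points, at which $d=0$.

In the duality relation for approximation by a $p$-convex set, the dual extremum is attained at every point outside the closure of the set, in every normed space ([4], Theorem 2.4). The paper [4] ends by recalling that caverns behave differently: an example in [7] gives a cavern in $l^2$ and a point with no extremal functional. One may still hope for attainment at some points. We say that $X$ has *property* (A) if $A(Y)\ne\emptyset$ for every $p$-cavern $Y$ in $X$.

We shall show that even this weakest form of attainment fails in a large class of spaces, which includes the continuous functions with an integral norm and the polynomials with any norm. Recall that a normed space $X$ is

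- *barrelled* if every pointwise bounded subset of $X^*$ is bounded in norm;
- *suprabarrelled* if, whenever it is the union of an increasing sequence of subspaces, one of them is dense and barrelled;
- *convex-Baire* if every countable union of closed convex sets with void interior has void interior.

These notions belong to the classical scale (see [11], [13])

$$\text{Baire}\Rightarrow\text{convex-Baire}\Rightarrow\text{unordered Baire-like}\Rightarrow\text{totally barrelled}\Rightarrow\text{suprabarrelled}\Rightarrow\text{barrelled}.$$

Section 2 contains some lemmas and the simple fact that $U\setminus A(Y)$ is always of the first category. In Section 3 we prove the main result: *every non-barrelled normed space contains a cavern with $A(Y)=\emptyset$, whose complement is arbitrarily close to the unit ball.* Thus

$$\text{Baire}\ \Rightarrow\ \text{(A)}\ \Rightarrow\ \text{barrelled}.\tag{2}$$

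Neither implication in (2) can be improved by a single step of the above scale. In Section 4 we construct a convex-Baire pre-Hilbert space without (A). Section 5 gives a space with (A) which is not suprabarrelled, and which loses (A) under an equivalent norm. Consequently, no condition on the linear topology alone is equivalent to (A).

Apart from the example in [7], the closest earlier results known to us concern projections and support points. J. Duda [5], using a construction of J. Matoušek and E. Matoušková [10], showed that projections onto a closed subset of $l^2$ need not exist almost everywhere. V. S. Balaganskii [3] constructed a cavern in $L^1[0,1]$ onto which no outside point has a projection; by Theorem 2.3 below, extremal functionals still exist there generically. V. P. Fonf [6] found closed bounded convex sets without support points in all incomplete separable normed spaces. We know of no earlier cavern with $A(Y)=\emptyset$. Note that the minimization in (1) takes place in $X^*$, which is complete whether or not $X$ is.

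We use two known results.

THEOREM 1.2 ([1], Theorem 3.3). *If a $p$-convex subset of a normed space has nonvoid interior, then this interior is convex and dense in the set.*

THEOREM 1.3 ([12], Chap. IV, §8). *A continuous linear mapping of a Fréchet space onto a barrelled normed space is open.*

**2. Extremal functionals and subgradients.** A *subgradient* at $x$ of a convex function $f$, defined on an open convex set, is a functional $b\in X^*$ such that $f(x')\ge f(x)+b(x'-x)$ for all $x'$ in that set. If $f$ is 1-Lipschitz, then by the Hahn–Banach theorem it has a subgradient at every point, and all its subgradients have norm at most 1. By (1) and Theorem 1.2, this applies to the function $-d$ on $U$.

LEMMA 2.1. *Let $Y$ be a $p$-cavern and $x\in U$. A functional $x^*\in S^*$ is extremal for $x$ if and only if it is a subgradient of $-d$ at $x$.*

*Proof.* If $x^*$ is extremal, then (1) gives

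$$d(x')\le s(x^*)-x^*(x')=d(x)-x^*(x'-x)\quad\text{for all }x'\in U.$$

Conversely, suppose that $d(x')\le d(x)-x^*(x'-x)$ for all $x'\in U$. Then $x^*\le x^*(x)+d(x)$ on $U$, and hence on $X\setminus Y$ by Theorem 1.2. So $s(x^*)-x^*(x)\le d(x)$. ∎

For $a\in S^*$ and $x\in U$ put

$$\gamma(a,x)=s(a)-a(x)-d(x).$$

This function is 2-Lipschitz in $x$. By (1), its infimum over $a\in S^*$ is zero for each $x$.

LEMMA 2.2. *Let $x,y\in U$, $t>0$ and $0<\varepsilon<1$. Suppose that $a\in S^*$ and a unit vector $u\in X$ satisfy*

$$\gamma(a,x)\le\varepsilon t,\qquad a(u)\ge1-\varepsilon,\qquad\|y-x-tu\|\le\varepsilon t.$$

*Then every subgradient of $-d$ at $y$ has norm at least $1-4\varepsilon$.*

*Proof.* By (1),

$$d(y)\le s(a)-a(y)=d(x)+\gamma(a,x)-a(y-x)\le d(x)-(1-3\varepsilon)t.$$

If $b$ is a subgradient of $-d$ at $y$, then

$$(1+\varepsilon)t\|b\|\ge b(y-x)\ge d(x)-d(y)\ge(1-3\varepsilon)t.$$

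It remains to note that $(1-3\varepsilon)/(1+\varepsilon)\ge1-4\varepsilon$. ∎

THEOREM 2.3. *For every $p$-cavern $Y$ in a normed space $X$, the set $U\setminus A(Y)$ is of the first category in $X$. In particular, if $X$ is a Baire space, then $A(Y)$ is dense in $U$.*

*Proof.* For $n\ge5$, let $F_n$ be the set of points of $U$ at which $-d$ has a subgradient of norm less than $1-4/n$. By Lemma 2.1, these sets cover $U\setminus A(Y)$.

Given $x\in U$ and a small $t>0$, choose $a$ and $u$ as in Lemma 2.2, with $\varepsilon=1/n$. The ball with centre $x+tu$ and radius $t/n$ lies in $U$ and misses $F_n$. Hence $F_n$ is nowhere dense. ∎

All the caverns constructed below come from the next lemma.

LEMMA 2.4. *Let $f$ be a 1-Lipschitz convex function on a normed space $X$ such that $C=\{x\in X:f(x)<1\}$ is nonvoid and bounded. Suppose that*

a) *for every $x\in X$ and $\eta>0$ there is a continuous affine function $l\le f$, with $l(x)>f(x)-\eta$, whose linear part has norm greater than $1-\eta$;*

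b) *$f$ has no subgradient of norm 1 at any point of $X$.*

*Then $Y=X\setminus C$ is a $p$-cavern for every $p$, and $A(Y)=\emptyset$.*

*Proof.* The set $C$ is open and convex, so $Y$ is a $p$-cavern with $U=C$. Let $x\in C$. The Lipschitz condition gives $d(x)\ge1-f(x)$. By a),

$$\sup\{f(x+v):\|v\|\le r\}\ge f(x)+r\quad\text{for all }r>0,$$

so $d(x)\le r$ whenever $r>1-f(x)$. Thus $-d=f-1$ on $C$.

By Lemma 2.1, an extremal functional for $x$ would be a subgradient of norm 1 of the restriction of $f$ to $C$. By convexity it would be a subgradient of $f$ on all of $X$, contrary to b). ∎

REMARK 2.5. The category argument in Theorem 2.3 is of a standard kind. K.-S. Lau [9] used a similar one for farthest points.

**3. Caverns in non-barrelled spaces.** We can now prove the main result.

THEOREM 3.1. *Let $X$ be a normed space which is not barrelled, and let $\varepsilon>0$. There is a symmetric open convex set $C$ with*

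$$\{x:\|x\|<1\}\subset C\subset\{x:\|x\|<1+\varepsilon\}\tag{3}$$

*such that, for $Y=X\setminus C$, the infimum in* (1) *is attained for no $x\in X\setminus Y$. In particular, no point outside $Y$ has a projection onto $Y$.*

*Proof.* Take a pointwise bounded sequence in $X^*$ whose $k$-th term has norm at least $4^k$. Normalizing it, we obtain $e_1^*,e_2^*,\dots\in S^*$ such that

$$\sup_k4^k|e_k^*(x)|<\infty\quad\text{for every }x\in X.\tag{4}$$

Choose numbers $(1+\varepsilon)^{-1}=r_0<r_1<r_2<\cdots$ tending to 1. Let $P$ be the set of pairs $\pi=(g,t)$, where $g\in X^*$ and $t=(t_k)$ is a real sequence, such that

$$\Big\|g+\sum_{k=1}^nt_ke_k^*\Big\|\le r_n\quad\text{for }n=0,1,2,\dots\tag{5}$$

These conditions imply $\|g\|\le1$ and $|t_k|\le2$. Since the dual norm is $w^*$-lower semicontinuous, $P$ is compact for the product of the $w^*$-topology and the topology of coordinatewise convergence. For $\pi\in P$ put

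$$h_\pi(x)=g(x)+\sum_{k=1}^\infty t_ke_k^*(x),\qquad F(\pi,x)=h_\pi(x)-\sum_{k=1}^\infty2^{-k}|t_k|.$$

For fixed $x$ both series converge uniformly on $P$, the first by (4). So $h_\pi(x)$ and $F(\pi,x)$ are continuous in $\pi$. By (5), $h_\pi\in X^*$ and $\|h_\pi\|\le1$. Define

$$f(x)=\max\{F(\pi,x):\pi\in P\}.$$

This function is even, convex and 1-Lipschitz. It satisfies $r_0\|x\|\le f(x)\le\|x\|$, the first inequality coming from the pairs with $t=0$. Hence $C=\{x:f(x)<1\}$ satisfies (3). We verify the conditions of Lemma 2.4.

Fix $x\in X$. By (4), there is an $N$ such that $|e_k^*(x)|<2^{-k}$ for all $k>N$. If $(g,t)\in P$ and all $t_k$ with $k>N$ are replaced by zero, the pair remains in $P$, because $(r_n)$ is increasing. This replacement strictly increases $F(\cdot,x)$ unless all those $t_k$ were zero already. Therefore

$$F(\pi,x)=f(x)\quad\text{implies}\quad t_k=0\text{ for all }k>N,\ \text{ and so }\ \|h_\pi\|\le r_N.\tag{6}$$

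To prove a), take $\pi$ with $F(\pi,x)=f(x)$, and let $k>N$. Since $\|h_\pi\|<r_k<\|h_\pi+2e_k^*\|$, there is a $\tau\in[0,2]$ with $\|h_\pi+\tau e_k^*\|=r_k$. Replacing $t_k=0$ by $\tau$, we get a pair $\pi'\in P$ such that

$$\|h_{\pi'}\|=r_k,\qquad F(\pi',x)\ge f(x)-2^{2-k}.$$

For large $k$, the affine function $F(\pi',\cdot)$ has the required properties.

To prove b), let $b$ be a subgradient of $f$ at $x$, and let $v\in X$. For each $m\ge1$ choose $\pi_m\in P$ with $F(\pi_m,x+v/m)=f(x+v/m)$. Then

$$b(v)\le m\,[f(x+v/m)-f(x)]\le h_{\pi_m}(v),\qquad F(\pi_m,x)\ge f(x)-2\|v\|/m.$$

A cluster point $\pi$ of $(\pi_m)$ therefore satisfies $F(\pi,x)=f(x)$ and $b(v)\le h_\pi(v)$. By (6), $b(v)\le r_N\|v\|$. As $N$ does not depend on $v$, we obtain $\|b\|\le r_N<1$.

Lemma 2.4 gives $A(Y)=\emptyset$. The last assertion follows from Theorem 1.1. ∎

For many spaces of approximation theory, this gives an exact criterion.

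COROLLARY 3.2. *Let $X$ be a normed space which is a Fréchet space for some topology finer than its norm topology. Then $X$ has property* (A) *if and only if it is complete.*

*Proof.* A Banach space has (A) by Theorem 2.3. If $X$ has (A), then it is barrelled by Theorem 3.1, so the two topologies coincide by Theorem 1.3. ∎

EXAMPLE 3.3. By Theorem 1.3, the space $C[a,b]$ with the $L^r$-norm, $1\le r<\infty$, is not barrelled. Neither is $C^m[a,b]$ with the uniform norm, $1\le m\le\infty$. So Theorem 3.1 applies to these spaces.

It also applies to every normed space of countably infinite dimension. Indeed, take for each $k$ a functional of norm $k$ vanishing on the first $k$ vectors of an algebraic basis. These functionals form a pointwise bounded sequence.

In a Banach space the exceptional set is of the first category, but it can contain any prescribed dense non-barrelled subspace.

COROLLARY 3.4. *Let $Z$ be a dense non-barrelled subspace of a Banach space $X$, and let $\varepsilon>0$. There is an open convex set $C\subset X$ satisfying* (3) *such that $A(X\setminus C)\cap Z=\emptyset$.*

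*Proof.* Let $C_0\subset Z$ be given by Theorem 3.1, and let $C$ be the interior of its closure in $X$. Then $C$ satisfies (3) and $C\cap Z=C_0$. Each functional in $X^*=Z^*$ has the same supremum on $C$ and on $C_0$. So for $x\in C_0$, the minimization problem in (1) is the same for $X\setminus C$ as for $Z\setminus C_0$. ∎

Thus the phenomenon found in [7] occurs on a dense subset of $U$ for some cavern in every infinite-dimensional separable Banach space. In $L^2[0,1]$, for instance, there is a cavern such that no bounded function outside it has a projection onto it.

REMARK 3.5. Functionals which decrease rapidly on a given set, as in (4), are a familiar tool in the theory of thin sets of M. I. Kadets and V. P. Fonf [8]. The constraints (5) serve to keep the norm of every maximizing functional below 1, while the norms of almost maximizing functionals approach 1.

**4. A convex-Baire space without property (A).** The Baire hypothesis in Theorem 2.3 cannot be weakened to its convex version, even for a norm given by an inner product.

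THEOREM 4.1. *There is a dense convex-Baire subspace $X$ of $l^2$ containing a nonvoid bounded open convex set $C$ such that $A(X\setminus C)=\emptyset$.*

For $x=(x_j)\in l^2$ put

$$R_k(x)=\sum_{j\ge k}x_j^2,\qquad M_k(x)=\sup_{j\ge k}|x_j|,$$

and let $E$ be the set of $x\in l^2$ such that $R_k(x)<8M_k(x)$ for infinitely many $k$. The proof of the theorem rests on two lemmas.

LEMMA 4.2. *There is a 1-Lipschitz convex function $f$ on $l^2$, with $f(0)=0$ and $f(x)\ge\|x\|/2-1/8$, which satisfies condition* a) *of Lemma 2.4 and has no subgradient of norm 1 at any point outside $E$.*

*Proof.* Let $T=\{k_1<k_2<\cdots\}$ be a set of positive integers, possibly finite or void. Put $k_0=0$, and put $k_{m+1}=\infty$ if $T$ has exactly $m$ elements. For a real sequence $h=(h_j)$, call the pair $(T,h)$ *admissible* if

$$\sum_{j\le k_i}h_j^2=1-4^{-i},\qquad\sum_{k_i<j<k_{i+1}}h_j^2\le4^{-i-1}\tag{7}$$

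for all $i\ge0$ such that $k_i$ is finite. For such a pair, $|h_{k_i}|\le2^{1-i}$ for each $k_i\in T$. Also, $\|h\|=1$ if $T$ is infinite, while $\|h\|^2\le1-3\cdot4^{-m-1}$ if $T$ has $m$ elements. Put

$$c(T,h)=\sum_{k\in T}2^{-k}+\sum_{i\ge0}2^{i-1}\sum_{k_i<j<k_{i+1}}h_j^2.$$

Identify $T$ with its characteristic function. The admissible pairs form a closed subset of $\{0,1\}^{\mathbb N}\times[-1,1]^{\mathbb N}$, since a violation of (7) is seen on finitely many coordinates. On this compact set, $(h|x)$ is continuous for each $x\in l^2$. The function $c$ is lower semicontinuous, being the sum over the indices $j$ of nonnegative continuous functions. We may therefore define

$$f(x)=\max\{(h|x)-c(T,h):(T,h)\text{ admissible}\}.$$

Then $f$ is convex and 1-Lipschitz, and $f(0)=0$. The choice $T=\emptyset$, $h=x/(2\|x\|)$ gives $f(x)\ge\|x\|/2-1/8$.

Let $(T,h)$ be a maximizing pair for $x$. If $T$ is infinite, condition a) at $x$ is clear. If $T$ has $m$ elements, take $N>k_m$ and $T'=T\cup\{N+1,N+2,\dots\}$. Put $h_j'=h_j$ for $j\le N$, and determine $h'_j\ge0$ for $j>N$ from the equalities in (7). This is possible because $\|h\|^2\le1-4^{-m-1}$. The pair $(T',h')$ is admissible, $\|h'\|=1$, and

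$$(h'|x)-c(T',h')\ge f(x)-2R_{N+1}(x)^{1/2}-2^{-N}.$$

Letting $N\to\infty$, we obtain a).

Now let $b\in l^2$ be a subgradient of $f$ at $x$ with $\|b\|=1$, and let $(T,h)$ be a maximizing pair for $x+b$. Then

$$f(x)+1\le f(x+b)=(h|x)-c(T,h)+(h|b)\le f(x)+\|h\|\le f(x)+1.$$

So $\|h\|=1$, the set $T$ is infinite, and $(T,h)$ is also maximizing for $x$.

Let $i$ be so large that $\sum_{j>k_i}x_j^2\le1/4$, and put $k=k_{i+1}$. We compare $(T,h)$ with the admissible pair given by

$$T'=\{k_1,\dots,k_i\},\qquad h'_j=h_j\ \ (j\le k_i),\qquad h'_j=2^{-i}x_j\ \ (j>k_i).$$

The indices $j\le k_i$ contribute equally to the values of the two pairs at $x$. For $(T',h')$, the remaining indices contribute

$$2^{-i-1}\sum_{k_i<j<k}x_j^2+2^{-i-1}R_k(x).$$

For $(T,h)$, we use the inequalities $h_jx_j-2^{n-1}h_j^2\le2^{-n-1}x_j^2$ for $k_n<j<k_{n+1}$, together with $\sum_{n>i}|h_{k_n}|\le2^{1-i}$. They show that the remaining indices contribute at most

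$$2^{-i-1}\sum_{k_i<j<k}x_j^2+2^{-i-2}R_k(x)+2^{1-i}M_k(x)-2^{-k}.$$

Since $(T,h)$ is maximizing, $R_k(x)<8M_k(x)$. This holds for all large $k\in T$, so $x\in E$. ∎

LEMMA 4.3. *There is a dense convex-Baire subspace $X$ of $l^2$ such that $X\cap E=\emptyset$.*

*Proof.* Let $D$ be a countable dense subset of the unit ball of $l^2$ consisting of finitely supported vectors. Let $(q_j)$ be a sequence in $D$ in which every element of $D$ occurs infinitely often. For a finite sequence $\alpha=(j_1,\dots,j_n)$ of positive integers put $\rho_\alpha=2^{-(j_1+\cdots+j_n)}$, with $\rho_\emptyset=1$.

For each nonvoid finite sequence $\beta=(\alpha,j)$ choose a finite interval $I_\beta$ of positive integers and a vector $u_\beta$ supported in $I_\beta$, so that

- the intervals $I_\beta$ are pairwise disjoint;
- $I_\beta$ lies to the right of the support of $q_j$ and, if $\alpha\ne\emptyset$, to the right of $I_\alpha$;
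- $\|u_\beta\|=\rho_\alpha$, and all coordinates of $u_\beta$ have modulus at most $\rho_\beta^3$.

To do this, enumerate the sequences so that each follows its proper initial segments, and take $u_\beta$ constant on a long and remote interval. Put

$$z_\emptyset=0,\qquad z_{(\alpha,j)}=z_\alpha+u_{(\alpha,j)}+\rho_\alpha^3q_j.$$

For an infinite sequence $\sigma$ of positive integers, denote by $\sigma|n$ its initial segment of length $n$. The limit $x_\sigma=\lim_n z_{\sigma|n}$ exists, and

$$\|x_\sigma-z_{\sigma|n}\|\le4\rho_{\sigma|n}.\tag{8}$$

Let $X$ be the linear span of all the $x_\sigma$.

First, we show that $X$ is dense and convex-Baire. Let $K\subset l^2$ be a nonvoid closed convex set with void interior. We claim that for every $\alpha$ there is a $j$ such that

$$\operatorname{dist}(z_{(\alpha,j)},K)>4\rho_{(\alpha,j)}.\tag{9}$$

Otherwise these distances tend to zero as $j\to\infty$. The vectors $u_{(\alpha,j)}$ tend weakly to zero and $K$ is weakly closed, so $z_\alpha+\rho_\alpha^3q\in K$ for all $q\in D$. Then $K$ contains a ball, which is a contradiction.

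Given a sequence $(K_n)$ of such sets, use (9) for $K_n$ to choose the $n$-th term of $\sigma$. By (8), $x_\sigma\notin\bigcup_nK_n$. In particular, $X$ lies in no proper closed subspace, so it is dense. A closed convex subset of $X$ with void interior in $X$ has a closure with void interior in $l^2$. Hence countably many such sets cannot cover $X$. By translation and integer dilations, they cannot cover a ball of $X$ either.

Next, we show that $X\cap E=\emptyset$. For $\sigma$ and a large $k$, let $n=n(\sigma,k)\ge2$ be the least index such that $\min I_{\sigma|n}\ge k$. Put $\rho(\sigma,k)=\rho_{\sigma|(n-1)}$. As $k\to\infty$, we have $n(\sigma,k)\to\infty$ and $\rho(\sigma,k)\to0$. By the position of the intervals, $x_\sigma$ agrees on the coordinates $j\ge k$ with

$$\sum_{m\ge n-1}u_{\sigma|m}+\sum_{m\ge n}\rho_{\sigma|(m-1)}^3\,q_{\sigma(m)}.\tag{10}$$

The coordinates of the first sum have modulus at most $\rho(\sigma,k)^3$. The second sum has norm at most $2\rho(\sigma,k)^3$.

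Clearly $0\notin E$. Let $x=\sum_{i=1}^r\lambda_ix_{\sigma_i}$, with distinct $\sigma_i$ and nonzero $\lambda_i$. Put $\Lambda=\sum_i|\lambda_i|$ and $\lambda=\min_i|\lambda_i|$. For a large $k$, choose an index $i$ for which $\rho=\rho(\sigma_i,k)$ is greatest, and let $\beta=\sigma_i|n(\sigma_i,k)$. By (10),

$$M_k(x)\le3\Lambda\rho^3.$$

If $k$ is large enough, $\beta$ is an initial segment of none of the other $r-1$ sequences. The restriction of $x$ to $I_\beta$ then differs from $\lambda_iu_\beta$ by a vector of norm at most $2\Lambda\rho^3$. Hence

$$R_k(x)^{1/2}\ge\lambda\rho-2\Lambda\rho^3.$$

Since $\rho\to0$ as $k\to\infty$, we get $R_k(x)\ge8M_k(x)$ for all large $k$. So $x\notin E$. ∎

*Proof of Theorem 4.1.* Restrict the function $f$ of Lemma 4.2 to the space $X$ of Lemma 4.3. As $X$ is dense, restriction to $X$ preserves the norms of functionals, and every subgradient of $f|_X$ extends to a subgradient of $f$. Thus $f|_X$ satisfies all the hypotheses of Lemma 2.4. ∎

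REMARK 4.4. Perturbations in new orthogonal directions, competing with a quadratic term, also underlie the construction in [10]. Lemma 4.2 adapts this idea.

**5. Dependence on the norm.** We now show that the second implication in (2) cannot be strengthened to the next step of the scale. Regard the elements of $l^1(\mathbb N\times\mathbb N)$ as matrices $x=(x_{ij})$, and denote the unit vectors by $e_{ij}$. Let $X$ consist of the matrices $x$ such that

- all but finitely many rows of $x$ have finite support;
- the indices of the nonzero rows of $x$ form a set of density zero.

This is a dense subspace of $l^1(\mathbb N\times\mathbb N)$, so its dual is $l^\infty(\mathbb N\times\mathbb N)$. Sequence spaces defined by such restrictions on the supports are a classical source of examples in the theory of barrelled spaces (see [11]).

THEOREM 5.1. *The space $X$ has the following properties:*

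a) *it is not suprabarrelled;*

b) *for the norm $\|\cdot\|_1$, the set $A(Y)$ is dense in $U$ for every $p$-cavern $Y$;*

c) *for the equivalent norm $|||x|||=\max\{\|x\|_2,\ \|x\|_1/\sqrt3\}$, there is a cavern $Y$ with open convex complement such that $A(Y)=\emptyset$.*

*Proof.* a) Let $X_n$ consist of the $x\in X$ whose rows with indices $i\ge n$ all have finite support. These subspaces increase and their union is $X$. The functionals $x\mapsto jx_{nj}$, $j\ge1$, are pointwise bounded on $X_n$ and have norms $j$. So no $X_n$ is barrelled.

b) Let $V$ be a nonvoid open subset of $U$. We distinguish two cases.

*Case I.* There are $x_0\in V$, an integer $N$ and $\delta>0$ such that every $a\in S^*$ with $\gamma(a,x_0)<2\delta$ satisfies $|a_{ij}|\le1-\delta$ for all $i>N$ and all $j$. In this case choose a closed ball $B\subset V$ with centre $x_0$ and radius $r\le\delta/2$. Since $\gamma$ is 2-Lipschitz in $x$, the same bound on $a_{ij}$ holds whenever $\gamma(a,x)<\delta$ for some $x\in B$.

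*Case II.* There are no such $x_0$, $N$ and $\delta$. In this case choose any closed ball $B\subset V$, with centre $x_0$ and radius $r$.

Put $\varepsilon_n=2^{-n}$, $t_1=r/2$ and $t_{n+1}=\varepsilon_nt_n/2$. Then

$$\sum_{n\ge1}t_n\le r,\qquad\sum_{m>n}t_m\le\varepsilon_nt_n.\tag{11}$$

Given $x_{n-1}\in B$, choose $a\in S^*$ and a position $(i_n,j_n)$ such that

$$\gamma(a,x_{n-1})\le\varepsilon_nt_n,\qquad|a_{i_nj_n}|\ge1-\varepsilon_n.$$

In Case I we require also $\gamma(a,x_{n-1})<\delta$ and $|a_{i_nj_n}|>1-\delta$, which forces $i_n\le N$. In Case II, the failure of Case I at $x_{n-1}$ allows us to require $i_n>2i_{n-1}$, where $i_0=1$.

Let $u_n=\operatorname{sign}(a_{i_nj_n})\,e_{i_nj_n}$ and $x_n=x_{n-1}+t_nu_n$. By (11), $x_n\in B$. Put

$$y=x_0+\sum_{n\ge1}t_nu_n.$$

In Case I this series is supported in the first $N$ rows. In Case II it has at most one nonzero entry in each row, and its nonzero rows have density zero. In both cases $y\in X$, and so $y\in B$.

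By (11), $\|y-x_{n-1}-t_nu_n\|_1\le\varepsilon_nt_n$ for all $n$. Lemma 2.2 shows that every subgradient of $-d$ at $y$ has norm 1. By Lemma 2.1, $y\in A(Y)\cap V$.

c) Put $w_i=\sqrt3\cdot2^{-i}$, so that $\sum_iw_i=\sqrt3$ and $\sum_iw_i^2=1$. Define

$$\psi_i(x)=\sup_j\Big(|x_{ij}|-\frac1j\Big),\qquad f(x)=\frac12\Big(\frac{\|x\|_1}{\sqrt3}+\sum_iw_i\psi_i(x)\Big).$$

Each $\psi_i$ is convex and nonnegative, vanishes at 0, and satisfies

$$|\psi_i(x+v)-\psi_i(x)|\le\sup_j|v_{ij}|.\tag{12}$$

By the Schwarz inequality, $f$ is 1-Lipschitz for $|||\cdot|||$. The set $\{x:f(x)<1\}$ is bounded and contains 0. We verify the two conditions of Lemma 2.4 at a point $x\in X$.

Given $\eta>0$, choose for each $i$ an index $j(i)$ with $|x_{i,j(i)}|-1/j(i)>\psi_i(x)-\eta$. Choose signs $g_{ij}=\pm1$ with $g_{ij}x_{ij}=|x_{ij}|$. The affine function

$$l(v)=\frac12\Big(\frac1{\sqrt3}\sum_{i,j}g_{ij}v_{ij}+\sum_iw_i\Big(g_{i,j(i)}v_{i,j(i)}-\frac1{j(i)}\Big)\Big)$$

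satisfies $l\le f$ and $l(x)>f(x)-\eta$. Its linear part takes the value 1 at the vector $z=\sum_iw_ig_{i,j(i)}e_{i,j(i)}$ of the completion of $X$, and $|||z|||=1$. So this linear part has norm 1, and the first condition holds.

Some row of $x$, say the $m$-th, is zero. For $v\in X$ we have $v_{mj}\to0$ as $j\to\infty$, and therefore

$$\frac{\psi_m(x+\tau v)-\psi_m(x)}\tau=\sup_j\Big(|v_{mj}|-\frac1{\tau j}\Big)\to0\quad\text{as }\tau\downarrow0.$$

Using (12) for the other rows, we find that every subgradient $b$ of $f$ at $x$ satisfies

$$b(v)\le\frac12\Big(\frac{\|v\|_1}{\sqrt3}+\sqrt{1-w_m^2}\,\|v\|_2\Big)\le\frac{1+\sqrt{1-w_m^2}}2\,|||v|||\quad\text{for all }v\in X.$$

Thus $b$ has norm less than 1, and Lemma 2.4 completes the proof. ∎
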